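\documentclass[11pt]{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\D}{\mat{D}}
\newcommand{\E}{\mat{E}}
\newcommand{\Gm}{\mat{G}}
\newcommand{\Hm}{\mat{H}}
\newcommand{\I}{\mat{I}}
\newcommand{\J}{\mat{J}}
\newcommand{\K}{\mat{K}}
\newcommand{\M}{\mat{M}}
\newcommand{\Pm}{\mat{P}}
\newcommand{\Pt}{\widetilde{\mat{P}}}
\newcommand{\Ph}{\widehat{\mat{P}}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\Qb}{\overline{\mat{Q}}}
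\newcommand{\Rm}{\mat{R}}
\newcommand{\W}{\mat{W}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\e}{\mat{e}}
\newcommand{\Gam}{\mat{\Gamma}}
\newcommand{\Fi}{\mat{\Phi}}
\newcommand{\Si}{\mat{\Psi}}
\newcommand{\proj}[1]{\mat{\Pi}_{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\kf}[2]{\|{#1}\|_{(#2)}}
\newcommand{\ui}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

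\title{Reduced-Rank Regression in Every Unitarily Invariant Norm\\ via Generalized Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reduced-rank regression, the problem of minimizing $\ui{\B-\A\X}$ over matrices $\X$ of rank at most $k$, in an arbitrary unitarily invariant norm. When $\A=\I$, the truncated singular value decomposition is optimal in all such norms at once. For general $\A$ no such solution need exist. To our knowledge, polynomial-time $(1+\epsilon)$-approximations were available only for the Frobenius and operator norms.

We determine how much extra rank restores the simultaneous guarantee. There is always a single $\X$ of rank $O(k\log(1/\epsilon))$ whose error is within a factor $1+\epsilon$ of the best rank-$k$ error in \emph{every} unitarily invariant norm, and rank $\Omega(k\log(1/\epsilon))$ can be necessary.

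With rank $O(k\log^2(1/\epsilon))$, we compute such an $\X$ in time polynomial in the dimensions and $\log(1/\epsilon)$. The algorithm is a warm-started iteration whose steps are top-$k$ generalized eigenvector problems, each solved only to a constant factor. A matrix-free version uses $\Ot(k^{5/2}\epsilon^{-3/2})$ products with $\B$ and $\B\trans$ and $\Ot(k^{3/2}\epsilon^{-1/2})$ calls to a constant-accuracy least squares solver for $\A$.
\end{abstract}

\section{Introduction}

Reduced-rank regression is a basic model for predicting many responses from a few latent factors \citep{anderson,izenman}. Given features $\A\in\R^{n\times c}$, responses $\B\in\R^{n\times d}$ and a target rank $k$, it asks for
\begin{equation}\label{eq:rrr}
\min_{\rank\X\le k}\ \ui{\B-\A\X}.
\end{equation}
The same problem appears whenever a low-rank approximation must lie in a prescribed subspace, as in column subset selection. The norm determines what counts as a good fit. The Frobenius norm measures total squared error, the operator norm measures the error on the worst combination of responses, and the nuclear norm gives more weight to the many small components of the residual. These norms, and all Schatten and Ky Fan norms, are unitarily invariant.

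When $\A=\I$ the choice does not matter, because the truncated singular value decomposition (SVD) $[\B]_k$ is optimal in every unitarily invariant norm \citep{eckart,mirsky}. In regression it does matter. The Frobenius optimum is $\A^+[\A\A^+\B]_k$, and it can be off by a factor arbitrarily close to $\sqrt2$ in the operator norm. Keeping more singular vectors does not help. To see this, let $\B$ have $r+1$ columns whose components inside and outside $\range(\A)$ are all mutually orthogonal. Give the first column components of lengths $1$ and $1$, and each other column components of lengths $1+\delta$ and $0$. The rank-$r$ Frobenius optimum skips the first column and has operator norm error $\sqrt2$. Fitting only the first column has rank one and error $1+\delta$.\footnote{The case $r=1$ appears in \citet{kw}, who attribute it to Moitra.}

This leaves two questions. Can one efficiently compete with \eqref{eq:rrr}, to within a factor $1+\epsilon$, in norms other than the Frobenius and operator norms? Can a single low-rank model do so in all norms together, and if so, how large must its rank be?

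We show that the rank needed for a single model is $\Theta(k\log\frac1\epsilon)$, independently of the dimensions and the conditioning of the data. We also give an efficient algorithm whose rank is larger by one more factor of $\log\frac1\epsilon$.

\subsection{Our Approach}

Our method resembles the generalized eigenvector algorithm of \citet{ge}. Their outer iteration calls an inner solver that would be too expensive to run to full accuracy. They start each inner problem from the current iterate, which ties its scale to the current outer error. Progress by a fixed factor in the inner problem then gives linear convergence. Our iteration behaves similarly, with rank, in place of time, as the resource.

Our iterate is a subspace $\cU\subseteq\range(\A)$, together with the residual $\E$ left by projecting $\B$ away from $\cU$. Every unitarily invariant norm of $\E$ is controlled by the functions
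\[
F_t(\E)\defeq\sum_i\max\{\sigma_i(\E)-t,\,0\},\qquad t\ge0 .
\]
Suppose $F_t(\E)$ exceeds its value at some rank-$k$ solution by $\Delta$. Adding the $k$ directions of that solution to $\cU$ would lower $F_t$ by at least $\Delta$. So if we start from $\E$, it is enough to find directions that achieve a \emph{fixed fraction} of the best possible decrease.

Two difficulties remain. The first is that all thresholds $t$ must be served together. Adding directions lowers every singular value, so a decrease obtained at $t$ is also obtained at every smaller threshold. We therefore work at the \emph{largest} threshold where a decrease of order $\Delta$ is available. Above it the excess is already small, and below it the excess drops. Each round thus shrinks the worst excess by a constant factor, which gives rank $O(k\log\frac k\epsilon)$. Letting the later rounds use fewer directions removes the $\log k$.

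The second difficulty is that maximizing the decrease of $F_t$ is a nonconvex problem over subspaces. Our main technical result is that this decrease equals, up to absolute constants, a sum of generalized Rayleigh traces. There is one term for each dyadic band of singular values above $t$, and each term is maximized by the top $k$ generalized eigenvectors of an explicit pair of matrices. As in \citet{ge}, we find these by power iteration with an inexact linear solver, without forming an inverse square root. Since a constant factor is enough, no eigengap is needed.

\subsection{Previous Work}

The Frobenius case of \eqref{eq:rrr} is classical \citep{izenman,ft}. By the triangle inequality, its solution is a $2$-approximation in every unitarily invariant norm, and it is a $\sqrt2$-approximation in the operator norm \citep{boutsidis}. \citet{sr} solved the operator norm case in polynomial time. \citet{kw} gave a faster $(1+\epsilon)$-approximation for it, using Krylov iteration with approximate products. Both rely on a formula for the optimal value that is specific to that norm.

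Mirsky's theorem survives when some columns must be kept fixed \citep{ghs}, and it extends to regression under structural assumptions on the input \citep{ys}. \citet{wll} show that no Mirsky-type theorem holds for generalized rank-constrained nearness problems. They also give an iterative method for nearness problems in one Schatten norm at a time. Our results quantify this failure for regression and show that a logarithmic increase in rank repairs it.

Greedy methods reach accuracy $\epsilon$ with rank $O(k\kappa\log\frac1\epsilon)$ for one smooth, strongly convex objective with condition number $\kappa$ \citep{sgs}. The objectives here are neither smooth nor strongly convex, and there are infinitely many of them. The use of the functions $F_t$ to handle all symmetric norms is standard in combinatorial optimization \citep{ot,gm,cs}. We take that device from there.

\subsection{Our Results}

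Call $\X$ \emph{$(k,\epsilon)$-universal} if, in every unitarily invariant norm, its error is at most $1+\epsilon$ times the value of \eqref{eq:rrr}.

\begin{theorem}[Informal version of Theorems~\ref{thm:rank} and~\ref{thm:lower}]
Every instance has a $(k,\epsilon)$-universal solution of rank $O(k\log\frac1\epsilon)$. For every $k$ and every $\epsilon\le1/24$, some instance requires rank $\Omega(k\log\frac1\epsilon)$.
\end{theorem}

\begin{theorem}[Informal version of Theorems~\ref{thm:dense} and~\ref{thm:fast}]
A $(k,\epsilon)$-universal solution of rank $O(k\log^2\frac1\epsilon)$ can be computed from constant-factor solutions to $O(\log^3\frac k\epsilon)$ generalized eigenvector problems. These can be solved using only products with $\B$ and $\B\trans$ and a constant-accuracy least squares solver for $\A$.
\end{theorem}

Table~\ref{tab:compare} sets these bounds beside earlier ones. Our guarantees are bicriteria, meaning that the output has rank larger than $k$. The lower bound shows that a universal solution cannot avoid this. We make no claim about solving \eqref{eq:rrr} with rank exactly $k$ in one prescribed norm.

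\begin{table}[h!]
\caption{Guarantees relative to the best rank-$k$ solution}
\label{tab:compare}
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Norms & Factor & Rank & Polynomial time\\
\hline
Frobenius closed form & Frobenius & $1$ & $k$ & yes\\
Frobenius closed form & all & $2$ & $k$ & yes\\
Sou--Rantzer; Kacham--Woodruff & operator & $1+\epsilon$ & $k$ & yes\\
\hline
Theorems~\ref{thm:dense} and~\ref{thm:fast} & all & $1+\epsilon$ & $O(k\log^2\frac1\epsilon)$ & yes\\
Theorems~\ref{thm:rank} and~\ref{thm:lower} & all & $1+\epsilon$ & $\Theta(k\log\frac1\epsilon)$ & open\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Paper Overview}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix notation and define the problem. Section~\ref{sec:results} states the algorithms and their guarantees. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:tools} records the results we quote, and Appendix~\ref{app:proofs} proves the upper bounds.

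\section{Notation}\label{sec:notation}

The singular values of $\E$ are $\sigma_1(\E)\ge\sigma_2(\E)\ge\cdots$, continued by zeros. We write $\norm{\E}$ for the operator norm, $\norm{\E}_F$ for the Frobenius norm, and $\kf{\E}{j}\defeq\sum_{i\le j}\sigma_i(\E)$ for the Ky Fan norms. The pseudoinverse is $\E^+$, and $\nnz(\E)$ counts nonzero entries. The orthogonal projection onto a subspace $\cY$ is $\proj{\cY}$. We put $\cA\defeq\range(\A)$ and $\Pm\defeq\proj{\cA}$. Functions of a symmetric matrix, including $|\Hm|$, act on its eigenvalues.

Throughout, $1\le k\le\min\{n,c,d\}$ and $0<\epsilon\le1/2$. Running times count exact arithmetic operations, with the usual cubic cost charged for a dense SVD or eigendecomposition. We have not tried to make the absolute constants small.

\section{Problem Statement}\label{sec:problem}

A \emph{comparator} is a residual $\E_*=\B-\A\X_*$ with $\rank\X_*\le k$.

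\begin{definition}[Universal solution]
A matrix $\X\in\R^{c\times d}$ is $(k,\epsilon)$-universal if $\ui{\B-\A\X}\le(1+\epsilon)\ui{\E_*}$ for every comparator $\E_*$ and every unitarily invariant norm.
\end{definition}

By Fan's dominance theorem \citep[Theorem~IV.2.2]{bhatia}, an inequality $\ui{\E}\le\ui{\E'}$ holds in all unitarily invariant norms as soon as it holds in all Ky Fan norms. For $t\ge0$, let $N_t(\E)$ be the number of singular values of $\E$ larger than $t$. Directly from the definitions,
\begin{equation}\label{eq:kyfan}
F_t(\E)=\int_t^\infty N_s(\E)\,ds
\qquad\text{and}\qquad
\kf{\E}{j}=\min_{t\ge0}\ \bigl(jt+F_t(\E)\bigr),
\end{equation}
and the minimum is attained at $t=\sigma_j(\E)$.

\begin{definition}[Gain]
Given $\E\in\R^{n\times d}$, the gain of a subspace $\cY\subseteq\R^n$ at threshold $t\ge0$ is
\[
g_t(\cY)\defeq F_t(\E)-F_t\bigl((\I-\proj{\cY})\E\bigr).
\]
\end{definition}

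\section{Our Results}\label{sec:results}

Section~\ref{sec:outer} gives the outer iteration, with the inner problem treated as a black box. Section~\ref{sec:inner} solves the inner problem with generalized eigenvectors, and Section~\ref{sec:fast} makes the method matrix-free. We fix the constants
\[
\beta\defeq2^{-17},\qquad \rho\defeq1-\beta .
\]

\textbf{Refinement}: A subspace $\cY\subseteq\cA$ is an \emph{$(m,\Delta)$-refinement} of $\E$ if, for every $t\ge0$, at least one of the following holds:
\begin{itemize}
\item[(R1)] $g_t(\cY)\ge\beta\Delta$;
\item[(R2)] $g_t(\cY')\le\Delta/2$ for every $\cY'\subseteq\cA$ with $\dim\cY'\le m$.
\end{itemize}
The dimension of $\cY$ itself is allowed to exceed $m$.

\textbf{Valid start}: A pair $(\cU_0,S)$ is a \emph{valid start} if $\cU_0\subseteq\cA$, $\dim\cU_0\le2k$, and every comparator satisfies
\begin{equation}\label{eq:start}
\kf{(\I-\proj{\cU_0})\B}{k}\ \le\ S\ \le\ 8\kf{\E_*}{k}.
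\end{equation}
Lemma~\ref{lem:start} obtains one from a crude low-rank approximation of $\Pm\B$. If $S=0$ then $\cU_0$ fits $\B$ exactly, so we assume $S>0$.

\subsection{Optimal Rank}\label{sec:outer}

Algorithm~\ref{alg:outer} maintains a bound $\Delta_i$ on the excess error and lowers it by the factor $\rho$ in each round. The first $T_1$ rounds take care of the Ky Fan norms of order at least $k$. The last $T_2$ rounds take care of the remaining ones, with a shrinking budget.

\begin{algorithm}[h!]
\caption{Universal Reduced-Rank Regression (UniRRR)}\label{alg:outer}
\begin{algorithmic}
\REQUIRE $\A$, $\B$, $k$, $\epsilon$, a valid start $(\cU_0,S)$.
\ENSURE a $(k,\epsilon)$-universal solution $\X$.
\STATE $T_1\leftarrow\lceil\log_{1/\rho}(24/\epsilon)\rceil$, \quad $T_2\leftarrow\lceil\log_{1/\rho}k\rceil$, \quad $T\leftarrow T_1+T_2$
\FOR{$i=0,\dots,T-1$}
\STATE $\E_i\leftarrow(\I-\proj{\cU_i})\B$, \quad $\Delta_i\leftarrow\rho^iS$, \quad $l\leftarrow i-T_1$
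\STATE $m_i\leftarrow k$ if $l<0$, and $m_i\leftarrow\min\{k,\lfloor k\rho^l(l+1)^2\rfloor\}$ otherwise
\STATE $\cY_i\leftarrow$ an $(m_i,\Delta_i)$-refinement of $\E_i$
\STATE $\cU_{i+1}\leftarrow\cU_i+\cY_i$
\ENDFOR
\STATE \textbf{Return} $\X$ of rank at most $\dim\cU_T$ with $\A\X=\proj{\cU_T}\B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rank}
For any valid start and any choice of refinements, Algorithm~\ref{alg:outer} returns a $(k,\epsilon)$-universal solution. Refinements with $\dim\cY_i\le m_i$ always exist, and with them the output has rank $O(k\log\frac1\epsilon)$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item The algorithm never needs the optimal value of \eqref{eq:rrr} in any norm.
\item The quality required of a refinement is the constant $\beta$. It does not tighten as $\epsilon\to0$.
\end{itemize}

\subsection{Reduction to Generalized Eigenvectors}\label{sec:inner}

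Fix $\E$ with $\kf{\E}{k}\le S$, a budget $1\le m\le k$, a level $0<\Delta\le S$ and a threshold $t\in[0,S]$. We regard $\R^n$ as the first $n$ coordinates of $\R^{n+d}$ and pad $\A$ with zero rows accordingly. For $x>0$ define
\begin{equation}\label{eq:HDK}
\Hm\defeq\begin{pmatrix}-t\I&\E\\ \E\trans&-t\I\end{pmatrix},\qquad
\D_x\defeq(|\Hm|+x\I)^{-1},\qquad
\K_x\defeq\A(\A\trans\D_x\A)^+\A\trans .
\end{equation}
The positive eigenvalues of $\Hm$ are the positive numbers among $\sigma_i(\E)-t$, and $\norm{\Hm}\le2S$. Put
\[
x_0\defeq\frac{\Delta}{192m},\qquad
\cX\defeq\{x_0,2x_0,4x_0,\dots\}\cap(0,S],\qquad
m_x\defeq\min\Bigl\{m,\Bigl\lfloor\frac Sx\Bigr\rfloor\Bigr\},\qquad
\nu\defeq\frac{x_0}{16S}.
\]
For each scale $x\in\cX$ we need a band filter $\Fi_x=\phi_x(\Hm)$, where $\phi_x:[-2S,2S]\to[0,1]$, and a symmetric matrix $\M_x$ that acts as an inexact solver. They must satisfy
\begin{equation}\label{eq:admissible}
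\phi_x\ge\tfrac12\ \text{ on }[x,2x),\qquad
\phi_x\le\nu\ \text{ outside }[x/2,4x),\qquad
\tfrac14\K_x\preceq\M_x\preceq\K_x .
\end{equation}
The last condition implies $\range(\M_x)\subseteq\cA$. One valid choice is the indicator of $[x,2x)$ together with $\M_x=\K_x$.

\begin{algorithm}[h!]
\caption{\textsc{Probe}$(t)$}\label{alg:probe}
\begin{algorithmic}
\REQUIRE $\E$, $S$, $m$, $\Delta$, threshold $t\in[0,S]$.
\ENSURE a subspace of $\cA$, or \textsc{fail}.
\FOR{$x\in\cX$}
\STATE $\Gm_x\leftarrow\Fi_x\M_x\Fi_x$
\STATE find $\Z_x$ with at most $m_x$ orthonormal columns and $v_x\defeq\tr(\Z_x\trans\Gm_x\Z_x)\ge\frac12\kf{\Gm_x}{m_x}$
\STATE $\Y_x\leftarrow\M_x\Fi_x\Z_x$
\ENDFOR
\STATE \textbf{Return} $\sum_{x\in\cX}\range(\Y_x)$ if $\sum_{x\in\cX}v_x\ge\Delta/2048$, and \textsc{fail} otherwise.
\end{algorithmic}
\end{algorithm}

When $\M_x=\K_x$, the nonzero eigenvalues of $\Gm_x$ are those of the generalized eigenvector problem
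\[
(\A\trans\Fi_x^2\A)\,\mat{w}=\lambda\,(\A\trans\D_x\A)\,\mat{w}.
\]
If $\Z_x$ holds the top eigenvectors of $\Gm_x$, then the columns of $\Y_x$ are the corresponding vectors $\A\mat{w}$. So \textsc{Probe} performs canonical correlation analysis, in the inner product $\D_x$, between the features and one band of singular vectors of the residual, up to bounded weights within the band. Algorithm~\ref{alg:refine} locates the right threshold by bisection.

\begin{algorithm}[h!]
\caption{\textsc{Refine}}\label{alg:refine}
\begin{algorithmic}
\REQUIRE $\E$, $S$, $m$, $\Delta$.
\ENSURE an $(m,\Delta)$-refinement of $\E$.
\STATE $\cY\leftarrow\textsc{Probe}(0)$; if it fails, \textbf{return} $\{0\}$
\STATE $t_-\leftarrow0$, \quad $t_+\leftarrow S$
\WHILE{$t_+-t_->\Delta/(4m)$}
\STATE $t\leftarrow(t_-+t_+)/2$
\STATE if \textsc{Probe}$(t)$ fails, set $t_+\leftarrow t$; otherwise set $t_-\leftarrow t$ and let $\cY$ be its output
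\ENDWHILE
\STATE \textbf{Return} $\cY$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dense}
Algorithm~\ref{alg:outer}, with refinements computed by Algorithm~\ref{alg:refine}, returns a $(k,\epsilon)$-universal solution of rank $O(k\log^2\frac1\epsilon)$. It solves $O(\log^3\frac k\epsilon)$ eigenvector problems. With dense linear algebra it is deterministic and runs in time $O\bigl((n+c+d)^3\log^3\frac k\epsilon\bigr)$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item No condition number or eigengap enters either bound.
\item High accuracy is affordable. For $\epsilon=1/\mathrm{poly}(n)$ the rank is $O(k\log^2n)$.
\end{itemize}

\subsection{Large-scale Setting}\label{sec:fast}

\textbf{Least squares solver}: We assume a fixed symmetric matrix $\mat{C}\in\R^{c\times c}$, available as a black box, such that
\[
\tfrac12\Pm\ \preceq\ \Pt\defeq\A\mat{C}\A\trans\ \preceq\ \Pm .
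\]
Thus $\mat{b}\mapsto\mat{C}\A\trans\mat{b}$ solves least squares problems in $\A$ to constant relative accuracy. Let $\cT$ be the time needed to apply $\A\trans$, $\mat{C}$ and $\A$ to a vector. We also assume a known finite bound $\gamma\ge\norm{\B}/\min_{\E_*}\norm{\E_*}$, which is used only to compute the start.

\begin{theorem}\label{thm:fast}
With probability at least $9/10$, a $(k,\epsilon)$-universal solution of rank $O(k\log^2\frac1\epsilon)$ can be computed, in factored form, in time
\[
\Ot\left(\frac{k^{3/2}}{\epsilon^{1/2}}\,\cT+\frac{k^{5/2}}{\epsilon^{3/2}}\bigl(\nnz(\B)+(n+c+d)k\bigr)\right).
\]
The method makes $\Ot(k^{3/2}\epsilon^{-1/2})$ solver calls and $\Ot(k^{5/2}\epsilon^{-3/2})$ products with $\B$ and $\B\trans$. Here $\Ot$ hides factors polylogarithmic in $n$, $d$, $1/\epsilon$ and $\gamma$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item A sparse subspace embedding \citep{nn} provides, with high probability, a solver with $\cT=O(\nnz(\A)+n+c^2)$ after $\Ot(\nnz(\A)+c^3)$ preprocessing. For fixed $k$ and $\epsilon$, the time is then nearly linear in the input size, apart from the $c^3$ term.
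\item If only the operator norm matters, the algorithm of \citet{kw} is preferable. It keeps the rank at $k$ and depends more mildly on $k$.
\end{itemize}

\section{A Matching Lower Bound}\label{sec:lower}

The hard instance has about $\log\frac1\epsilon$ groups of responses. As the groups become smaller in norm, their predictable parts grow geometrically. Each group is then the best one to fit under some norm.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $\epsilon\le1/24$ and $L\defeq\lfloor\log_2\frac1{12\epsilon}\rfloor$. There are $\A,\B\in\R^{2kL\times kL}$ for which every $(k,\epsilon)$-universal solution has rank at least $kL/4$.
\end{theorem}

\begin{proof}
Let $a_i\defeq2^{i-L-1}$ for $1\le i\le L$, and let $b_i\defeq2-\sum_{l<i}a_l\in(1,2]$ for $1\le i\le L+1$. Put
\[
\A\defeq\begin{pmatrix}\I_{kL}\\0\end{pmatrix},\qquad
\B\defeq\begin{pmatrix}\diag(\sqrt{a_1}\,\I_k,\dots,\sqrt{a_L}\,\I_k)\\ \diag(\sqrt{b_2}\,\I_k,\dots,\sqrt{b_{L+1}}\,\I_k)\end{pmatrix}.
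\]
The columns of $\B$ are orthogonal, and those in group $i$ have squared length $a_i+b_{i+1}=b_i$. For each $i\le L$, consider the unitarily invariant norm $\ui{\E}_i\defeq(\sum_{l\le ik}\sigma_l(\E)^2)^{1/2}$, and write $w_i\defeq b_1+\dots+b_i\le2i$.

Fitting the upper part of group $i$ takes rank $k$. It keeps the columns orthogonal and lowers the squared lengths in that group from $b_i$ to $b_{i+1}$. This comparator has $\ui{\E_*}_i^2=k(w_i-a_i)$.

Now let $\X$ be universal and of rank $r$. Let $\mat{\Pi}$ be the orthogonal projection onto $\range(\X)$, and let $r_l\ge0$ be the trace of its $l$th diagonal $k\times k$ block, so that $\sum_lr_l=r$. A coordinate vector $\e$ in group $l$ satisfies
\[
\norm{(\B-\A\X)\e}^2\ \ge\ b_{l+1}+a_l\norm{(\I-\mat{\Pi})\e}^2\ =\ b_l-a_l\,\e\trans\mat{\Pi}\e .
\]
For any matrix, $\ui{\cdot}_i^2$ is at least the total squared length of its first $ik$ columns. Hence
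\[
kw_i-\sum_{l\le i}r_la_l\ \le\ \ui{\B-\A\X}_i^2\ \le\ (1+3\epsilon)k(w_i-a_i)\ \le\ kw_i-ka_i+6\epsilon ki .
\]
Since $6\epsilon i\le2^{-L-1}\cdot2^{i-1}=a_i/2$, we obtain $\sum_{l\le i}r_l2^{l-i}\ge k/2$. Summing over $i=1,\dots,L$ gives $2r\ge kL/2$.
\end{proof}

\section{Conclusion}

Mirsky's theorem holds for regression, up to a factor $1+\epsilon$, once the rank is raised from $k$ to $\Theta(k\log\frac1\epsilon)$. A warm-started sequence of crude generalized eigenvector computations finds such a solution with one further factor of $\log\frac1\epsilon$ in the rank. That factor arises because the bands are optimized separately, and we do not know whether it can be removed in polynomial time. We also leave open whether the matrix-free method can be made linear in $k$.

\begin{thebibliography}{99}

\bibitem[Anderson(1951)]{anderson}
T.~W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Annals of Mathematical Statistics}, 22, 1951.

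\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Boutsidis(2011)]{boutsidis}
C.~Boutsidis. \emph{Topics in Matrix Sampling Algorithms}. PhD thesis, Rensselaer Polytechnic Institute, 2011.

\bibitem[Chakrabarty and Swamy(2019)]{cs}
D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{STOC}, 2019.

\bibitem[Eckart and Young(1936)]{eckart}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1, 1936.

\bibitem[Friedland and Torokhti(2007)]{ft}
S.~Friedland and A.~Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM Journal on Matrix Analysis and Applications}, 29, 2007.

\bibitem[Ge et~al.(2016)]{ge}
R.~Ge, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In \emph{ICML}, 2016. arXiv:1604.03930.

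\bibitem[Gily\'en et~al.(2019)]{gslw}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019.

\bibitem[Goel and Meyerson(2006)]{gm}
A.~Goel and A.~Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44, 2006.

\bibitem[Golub et~al.(1987)]{ghs}
G.~H. Golub, A.~Hoffman, and G.~W. Stewart. A generalization of the Eckart--Young--Mirsky matrix approximation theorem. \emph{Linear Algebra and its Applications}, 88/89, 1987.

\bibitem[Izenman(1975)]{izenman}
A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 5, 1975.

\bibitem[Kacham and Woodruff(2021)]{kw}
P.~Kacham and D.~P. Woodruff. Reduced-rank regression with operator norm error. In \emph{COLT}, 2021. arXiv:2011.04564.

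\bibitem[Mirsky(1960)]{mirsky}
L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11, 1960.

\bibitem[Musco and Musco(2015)]{mm}
C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

\bibitem[Nelson and Nguyen(2013)]{nn}
J.~Nelson and H.~L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In \emph{FOCS}, 2013.

\bibitem[Ogryczak and Tamir(2003)]{ot}
W.~Ogryczak and A.~Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters}, 85, 2003.

\bibitem[Saad(2003)]{saad}
Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition, 2003.

\bibitem[Shalev-Shwartz et~al.(2011)]{sgs}
S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.

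\bibitem[Sou and Rantzer(2012)]{sr}
K.~C. Sou and A.~Rantzer. On generalized matrix approximation problem in the spectral norm. \emph{Linear Algebra and its Applications}, 436, 2012.

\bibitem[Trefethen(2013)]{trefethen}
L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[Vu and Lei(2013)]{vl}
V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41, 2013.

\bibitem[Wang et~al.(2026)]{wll}
R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.

\bibitem[Yu and Schuurmans(2011)]{ys}
Y.-L. Yu and D.~Schuurmans. Rank/norm regularization with closed-form solutions: Application to subspace clustering. In \emph{UAI}, 2011.

\end{thebibliography}

\newpage
\appendix

\section{Subspace Iteration and Polynomial Filters}\label{app:tools}

The following results are needed only for Theorem~\ref{thm:fast}. The first is Theorem~1 of \citet{mm}, applied to simultaneous iteration with error parameter $1/2$.

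\begin{fact}\label{fact:power}
Let $\Gm$ have both dimensions at most $N$, and let $\rank\Gm>m$. Subspace iteration from a Gaussian start uses $O(m\log N)$ products with $\Gm$ and $\Gm\trans$ and $O(Nm^2\log N)$ further operations. It returns $\Z$ with orthonormal columns $\mat{z}_1,\dots,\mat{z}_m\in\range(\Gm)$. With probability at least $99/100$,
\[
\norm{(\I-\Z\Z\trans)\Gm}\le\tfrac32\sigma_{m+1}(\Gm)
\quad\text{and}\quad
\bigl|\,\norm{\Gm\trans\mat{z}_i}^2-\sigma_i(\Gm)^2\bigr|\le\tfrac12\sigma_{m+1}(\Gm)^2\quad\text{for all }i\le m .
\]
\end{fact}

If $\rank\Gm\le m$, the first block almost surely spans $\range(\Gm)$, and the method returns the exact left singular vectors for the nonzero singular values. We use this case without further comment.

\begin{fact}\label{fact:poly}
\begin{enumerate}
\item[(a)] For $a,\nu\in(0,1/2)$ there is a polynomial $p:[-1,1]\to[0,1]$ of degree $O(a^{-1}\log\frac1\nu)$ with $p\le\nu$ on $[-1,-a]$ and $p\ge1-\nu$ on $[a,1]$.
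\item[(b)] Let $0<a\le1$. Suppose $f$ is real on the real line, and analytic with $|f|\le M$ on the strip $|\mathrm{Im}\,z|\le a$. Then for each $q$, some real polynomial of degree $q$ is within $2M(1+a)^{-q}/a$ of $f$ on $[-1,1]$.
\item[(c)] For $0<a<b$ there is a polynomial $q$ of degree $O(\sqrt{b/a})$ with $\frac12\le\lambda q(\lambda)\le1$ on $[a,b]$.
\end{enumerate}
\end{fact}

Part (a) is the standard approximation of the sign function; see, for example, \citet{gslw}. Part (b) is Theorem~8.2 of \citet{trefethen}, applied to the Bernstein ellipse with parameter $1+a$. Part (c) is Chebyshev iteration \citep{saad}, run to residual $1/3$ and scaled by $3/4$.

\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Properties of the Gain}

\begin{lemma}\label{lem:mono}
If $\dim\cY\le m$ and $0\le t\le t'$, then
\[
0\le g_t(\cY)-g_{t'}(\cY)\le m(t'-t)
\qquad\text{and}\qquad
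0\le g_t(\cY)\le\kf{\E}{m}.
\]
\end{lemma}

\begin{proof}
Let $\E'=(\I-\proj{\cY})\E$. Then $\sigma_{i+m}(\E)\le\sigma_i(\E')\le\sigma_i(\E)$ for all $i$, so
\[
0\le N_s(\E)-N_s(\E')\le\min\{m,N_s(\E)\}.
\]
By \eqref{eq:kyfan}, $g_t(\cY)$ is the integral of the middle term over $s\ge t$. Both claims follow, since $\int_0^\infty\min\{m,N_s(\E)\}\,ds=\kf{\E}{m}$.
\end{proof}

Now fix $t\ge0$ and let $\Hm$ be as in \eqref{eq:HDK}. Let $\e_1,\dots,\e_{n+d}$ be orthonormal eigenvectors of $\Hm$ with eigenvalues $h_1,\dots,h_{n+d}$. Let $\Q$ project onto the span of those with $h_i>0$. Orthogonal complements are taken in $\R^{n+d}$.

The compression of $\Hm$ to $\cY^\perp$ has eigenvalues of the form $\pm\sigma_i((\I-\proj{\cY})\E)-t$ and $-t$. Therefore
\begin{equation}\label{eq:compress}
F_t\bigl((\I-\proj{\cY})\E\bigr)=\text{the sum of the positive eigenvalues of $\Hm$ compressed to $\cY^\perp$.}
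\end{equation}
The next identity is a weighted relative of the curvature lemma of \citet{vl}.

\begin{lemma}\label{lem:distance}
For every subspace $\cY\subseteq\R^n$,
\[
g_t(\cY)=\min_{\W}\ \sum_i|h_i|\,\norm{(\Q-\W)\e_i}^2,
\]
where $\W$ ranges over the orthogonal projections of $\R^{n+d}$ that vanish on $\cY$.
\end{lemma}

\begin{proof}
By \eqref{eq:compress}, $g_t(\cY)=\tr(\Hm\Q)-\max_{\W}\tr(\Hm\W)$. For each $\W$,
\[
\tr(\Hm\Q)-\tr(\Hm\W)=\sum_{h_i>0}|h_i|\,(1-\e_i\trans\W\e_i)+\sum_{h_i\le0}|h_i|\,\e_i\trans\W\e_i .
\]
Finally, $1-\e_i\trans\W\e_i=\norm{(\I-\W)\e_i}^2$ and $\e_i\trans\W\e_i=\norm{\W\e_i}^2$.
\end{proof}

When few singular values exceed the threshold, few directions are needed.

\begin{lemma}\label{lem:few}
If $N_t(\E)\le m$, then every subspace $\cY\subseteq\R^n$ contains a subspace $\cY'$ with $\dim\cY'\le m$ and $g_t(\cY')=g_t(\cY)$.
\end{lemma}

\begin{proof}
Split $\cY^\perp=\cP\oplus\cN$ according to the positive and the nonpositive eigenvalues of the compression of $\Hm$. Let $p=\dim\cP$, and put
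\[
\cY_1\defeq\proj{\cY}\Hm\cP,\qquad \cV\defeq(\cP+\cY_1)^\perp .
\]
Then $\dim\cY_1\le p$ and $\cN\subseteq\cV$. Since $\Hm\cP\subseteq\cP+\cY_1$, the spaces $\cP$ and $\cV$ are also orthogonal with respect to the bilinear form of $\Hm$. This form is positive definite on $\cP$, and $\Hm$ has at most $m$ positive eigenvalues. Hence the compression $\Hm_{\cV}$ of $\Hm$ to $\cV$ has $q\le m-p$ positive eigenvalues.

Let $\cN'$ be maximal among the subspaces between $\cN$ and $\cV$ on which the form is nonpositive. We claim that $\cN'$ has codimension at most $q$ in $\cV$. By maximality it contains $\ker\Hm_{\cV}$. So being $\Hm$-orthogonal to $\cN'$ imposes at most $\dim\cN'-\dim\ker\Hm_{\cV}$ linear conditions on a vector of $\cV$. If the codimension exceeded $q$, this number would be smaller than the dimension of the negative eigenspace of $\Hm_{\cV}$. Some $\mat{v}\in\cV$ with $\mat{v}\trans\Hm\mat{v}<0$ would then be $\Hm$-orthogonal to $\cN'$. Such a vector lies outside $\cN'$, and the form is nonpositive on $\cN'+\R\mat{v}$. This contradicts maximality and proves the claim.

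Put $\cY'\defeq(\cP+\cN')^\perp$. Then $\cY'\subseteq\cY$ and $\dim\cY'\le\dim\cY_1+q\le m$. The compression of $\Hm$ to $\cP\oplus\cN'$ is block diagonal and is nonpositive on $\cN'$. It therefore has the same positive eigenvalues as the compression to $\cY^\perp$, and \eqref{eq:compress} completes the proof.
\end{proof}

\subsection{The Outer Iteration}

\begin{lemma}\label{lem:start}
Let $0\preceq\Ph\preceq\Pm$ satisfy $k\norm{(\Pm-\Ph)\B}\le\norm{\E_*}$ for every comparator. Let $\cU_0\subseteq\cA$ have dimension at most $2k$, with $\norm{(\I-\proj{\cU_0})\Ph\B}\le2\sigma_{2k+1}(\Ph\B)$. Put $\E_0=(\I-\proj{\cU_0})\B$. If $\kf{\E_0}{k}\le S\le2\kf{\E_0}{k}$, then $(\cU_0,S)$ is a valid start.

In particular, taking $\Ph=\Pm$ and using the exact SVDs of $\Pm\B$ and $\E_0$ gives a valid start.
\end{lemma}

\begin{proof}
The matrices $\Ph\B$ and $\Ph\E_*$ differ by a matrix of rank at most $k$. Hence
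\[
\sigma_{2k+1}(\Ph\B)\le\sigma_{k+1}(\E_*)\le\kf{\E_*}{k}/k .
\]
Also $(\I-\Pm)\B=(\I-\Pm)\E_*$. Writing $\B=(\I-\Pm)\B+(\Pm-\Ph)\B+\Ph\B$, we get
\[
\kf{\E_0}{k}\le\kf{\E_*}{k}+k\norm{(\Pm-\Ph)\B}+2k\,\sigma_{2k+1}(\Ph\B)\le4\kf{\E_*}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Fix a comparator $\E_*=\B-\A\X_*$, and let $\E_T=(\I-\proj{\cU_T})\B$ be the final residual. In round $i$, gains are taken with respect to $\E_i$. Since $\E_{i+1}=(\I-\proj{\cU_{i+1}})(\I-\proj{\cY_i})\E_i$, no singular value increases from one round to the next, and
\begin{equation}\label{eq:progress}
F_t(\E_{i+1})\le F_t(\E_i)-g_t(\cY_i)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{The warm start.} Let $\cY_i^*$ be the orthogonal complement of $\cU_i$ inside $\cU_i+\range(\A\X_*)$. It lies in $\cA$ and has dimension at most $k$. Moreover,
\[
(\I-\proj{\cY_i^*})\E_i=(\I-\proj{\cU_i+\cY_i^*})\B=(\I-\proj{\cU_i+\cY_i^*})\E_* .
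\]
The singular values of this matrix are at most those of $\E_*$, so
\begin{equation}\label{eq:warm}
F_t(\E_i)\le F_t(\E_*)+g_t(\cY_i^*)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{The invariant.} Let $\eta_i\defeq0$ for $i<T_1$, and let $\eta_i\defeq\Delta_{T_1}/(k(l+1)^2)$ for $i=T_1+l$ with $l\ge0$. By the choice of $m_i$,
\begin{equation}\label{eq:budget}
m_i<k\quad\Longrightarrow\quad(m_i+1)\eta_i\ge\Delta_i .
\end{equation}
Put $\tau_i\defeq\eta_0+\dots+\eta_{i-1}$. We show by induction that, for $0\le i\le T$,
\begin{equation}\label{eq:invariant}
F_{t+\tau_i}(\E_i)\le F_t(\E_*)+\Delta_i\qquad\text{for all }t\ge0 .
\end{equation}
For $i=0$ this follows from \eqref{eq:warm}, because Lemma~\ref{lem:mono} gives $g_t(\cY_0^*)\le\kf{\E_0}{k}\le S$. Assume \eqref{eq:invariant} for $i$, fix $t\ge0$, and let $u\defeq t+\tau_{i+1}$. At least one of the following three cases occurs.
\begin{enumerate}
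\item \emph{(R1) holds at $u$.} By \eqref{eq:progress}, and since $F$ is nonincreasing in the threshold,
\[
F_u(\E_{i+1})\le F_{t+\tau_i}(\E_i)-\beta\Delta_i\le F_t(\E_*)+\Delta_{i+1}.
\]
\item \emph{(R2) holds at $u$, and either $m_i=k$ or $N_u(\E_i)\le m_i$.} Then $g_u(\cY_i^*)\le\Delta_i/2$. This is immediate if $m_i=k$, and otherwise it follows from Lemma~\ref{lem:few}. By \eqref{eq:warm},
\[
F_u(\E_{i+1})\le F_u(\E_i)\le F_u(\E_*)+\Delta_i/2\le F_t(\E_*)+\Delta_{i+1}.
\]
\item \emph{$m_i<k$ and $N_u(\E_i)\ge m_i+1$.} By \eqref{eq:kyfan} and \eqref{eq:budget},
\[
F_u(\E_{i+1})\le F_u(\E_i)\le F_{t+\tau_i}(\E_i)-(m_i+1)\eta_i\le F_t(\E_*).
\]
\end{enumerate}
This proves \eqref{eq:invariant}.

\emph{Ky Fan norms.} Take $t=\sigma_j(\E_*)$ in \eqref{eq:invariant} and use \eqref{eq:kyfan}. For every $i\le T$,
\begin{equation}\label{eq:final}
\kf{\E_T}{j}\le\kf{\E_i}{j}\le j(t+\tau_i)+F_{t+\tau_i}(\E_i)\le\kf{\E_*}{j}+j\tau_i+\Delta_i .
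\end{equation}
By \eqref{eq:start}, $\Delta_{T_1}\le\epsilon S/24\le\frac\epsilon3\kf{\E_*}{k}$.

For $j\ge k$, use \eqref{eq:final} with $i=T_1$. Then $\tau_i=0$, and the additive error is at most $\epsilon\kf{\E_*}{j}$.

For $j<k$, use $i=T$. We have $\tau_T\le2\Delta_{T_1}/k$ and $\Delta_T\le\Delta_{T_1}/k$, so the additive error is at most
\[
\frac{3j}{k}\Delta_{T_1}\le\epsilon\,\frac jk\kf{\E_*}{k}\le\epsilon\kf{\E_*}{j}.
\]
The comparator was arbitrary, so Fan's dominance theorem shows that the output is universal.

\emph{Rank.} Given $\E$, $m$ and $\Delta>0$, consider the pairs $(t,\cY)$ with $t\ge0$, $\cY\subseteq\cA$, $\dim\cY\le m$ and $g_t(\cY)\ge\Delta/2$. They form a compact set, because the gain is continuous and vanishes for $t\ge\norm{\E}$. If the set is empty, then (R2) holds everywhere and $\{0\}$ is a refinement. Otherwise choose a pair $(t,\cY)$ with the largest $t$. Then (R1) holds on $[0,t]$ by Lemma~\ref{lem:mono}, and (R2) holds above $t$. So a refinement of dimension at most $m$ exists. With these refinements,
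\[
\dim\cU_T\le2k+kT_1+k\sum_{l\ge0}\rho^l(l+1)^2=O\bigl(k\log\tfrac1\epsilon\bigr).\qedhere
\]
\end{proof}

\subsection{Reduction to Generalized Eigenvectors}

We work in the setting of Section~\ref{sec:inner}. For $x=2^ix_0$ with $i\in\mathbb{Z}$, let $\Q_x$ and $\Qb_x$ be the spectral projections of $\Hm$ for the intervals $[x,2x)$ and $[x/2,4x)$. Thus $\sum_x\Q_x=\Q$, with finitely many nonzero terms. Write $V\defeq\sum_{x\in\cX}v_x$ for the quantity computed by \textsc{Probe}$(t)$.

The first lemma shows that a large $V$ certifies a large gain.

\begin{lemma}\label{lem:sound}
The subspace $\cY=\sum_{x\in\cX}\range(\Y_x)$ satisfies $V\le18\,g_t(\cY)+\Delta/4096$.
\end{lemma}

\begin{proof}
Let $\W$ attain the minimum in Lemma~\ref{lem:distance}. Put $\Gam\defeq\Q-\W$ and $\Gamma_{ij}\defeq\e_i\trans\Gam\e_j$. Since $\Gam$ is symmetric,
\[
g_t(\cY)=\sum_{i,j}|h_i|\Gamma_{ij}^2=\sum_{i,j}|h_j|\Gamma_{ij}^2 .
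\]

Fix $x\in\cX$. The matrix $\D_x^{1/2}\K_x\D_x^{1/2}$ is the orthogonal projection onto $\D_x^{1/2}\cA$. Hence $\M_x\preceq\K_x\preceq\D_x^{-1}$, which gives $\M_x\D_x\M_x\preceq\M_x$ and therefore
\[
\norm{\D_x^{1/2}\Y_x}_F^2\le v_x .
\]
Since $\W\Y_x=0$ and $\Qb_x\Q=\Qb_x$, we have $\Qb_x\Y_x=\Qb_x\Gam\Y_x$. Also $\norm{\Fi_x}\le1$, $\norm{\Fi_x(\I-\Qb_x)}\le\nu$ and $\norm{\D_x^{-1}}\le3S$. By the Cauchy--Schwarz inequality,
\begin{align*}
v_x=\tr(\Z_x\trans\Fi_x\Y_x)
&=\tr(\Z_x\trans\Fi_x\Qb_x\Gam\Y_x)+\tr\bigl(\Z_x\trans\Fi_x(\I-\Qb_x)\Y_x\bigr)\\
&\le\Bigl(\norm{\Qb_x\Gam\D_x^{-1/2}}_F+\nu\sqrt{3Sm_x}\Bigr)\sqrt{v_x}.
\end{align*}
Consequently,
\begin{equation}\label{eq:vx}
v_x\le2\norm{\Qb_x\Gam\D_x^{-1/2}}_F^2+6\nu^2Sm_x .
\end{equation}

For the first term, $h_i\ge x/2$ implies $x\le2|h_i|$, so
\[
\norm{\Qb_x\Gam\D_x^{-1/2}}_F^2
=\sum_{i:\,h_i\in[x/2,4x)}\ \sum_j\Gamma_{ij}^2\,(|h_j|+x)
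\le\sum_{i:\,h_i\in[x/2,4x)}\ \sum_j\Gamma_{ij}^2\,(|h_j|+2|h_i|).
\]
Each $h_i$ lies in at most three of these intervals. The sum of the left side over $x\in\cX$ is therefore at most $9g_t(\cY)$.

For the second term, $\sum_{x\in\cX}m_x\le\sum_{x\in\cX}S/x\le2S/x_0$. Hence
\[
6\nu^2S\sum_{x\in\cX}m_x\le\frac{12\nu^2S^2}{x_0}=\frac{3x_0}{64}\le\frac{\Delta}{4096}.
\]
Summing \eqref{eq:vx} over $x\in\cX$ proves the lemma.
\end{proof}

The second lemma is the converse. If any small subspace has a large gain, then $V$ is large.

\begin{lemma}\label{lem:complete}
Every $\cY'\subseteq\cA$ with $\dim\cY'\le m$ satisfies $g_t(\cY')\le256\,V+\Delta/8$.
\end{lemma}

\begin{proof}
We may assume $\cY'\ne\{0\}$. Let the columns of $\Y$ be a basis of $\cY'$. For every $x=2^ix_0$ with $i\in\mathbb{Z}$, put
\[
\J_x\defeq\Y(\Y\trans\D_x\Y)^{-1}\Y\trans,\qquad s_x\defeq\tr(\Q_x\J_x\Q_x).
\]
Then $\J_x\D_x\Y=\Y$ and $\J_x\D_x\J_x=\J_x$. The matrix $\D_x^{1/2}\J_x\D_x^{1/2}$ is the orthogonal projection onto $\D_x^{1/2}\cY'\subseteq\D_x^{1/2}\cA$, so $\J_x\preceq\K_x\preceq\D_x^{-1}$. We first prove that
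\begin{equation}\label{eq:scores}
g_t(\cY')\le8\sum_xs_x .
\end{equation}

\emph{A matrix near $\Q$ that vanishes on $\cY'$.} Let $\Gam\defeq\sum_x\Q_x\J_x\D_x$ and $\Rm\defeq\Q-\Gam$. These matrices need not be symmetric. We have $\Gam\Y=\Q\Y$, so $\Rm\Y=0$. The projections $\Q_x$ are mutually orthogonal, and $\D_x^2\preceq\D_x/x$ and $\D_x|\Hm|\D_x\preceq\D_x$. Therefore
\begin{align}
\sum_i|h_i|\,\norm{\Gam\trans\e_i}^2&\le\sum_x2x\,\tr(\Q_x\J_x\D_x^2\J_x\Q_x)\le2\sum_xs_x,\label{eq:rows}\\
\sum_i|h_i|\,\norm{\Gam\e_i}^2&=\sum_x\tr(\Q_x\J_x\D_x|\Hm|\D_x\J_x\Q_x)\le\sum_xs_x.\label{eq:cols}
\end{align}

\emph{Rounding to a projection.} Let $\W$ and $\W'$ project onto the spans of the right and the left singular vectors of $\Rm$, respectively, with singular value larger than $1/2$. Since $\Rm\Y=0$, we have $\W\Y=0$.

If $h_i\le0$, then $\Q\e_i=0$ and
\[
\norm{(\Q-\W)\e_i}=\norm{\W\e_i}\le2\norm{\Rm\e_i}=2\norm{\Gam\e_i}.
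\]
If $h_i>0$, let $a\defeq\norm{(\I-\W)\e_i}=\norm{(\Q-\W)\e_i}$ and $a'\defeq\norm{(\I-\W')\e_i}$. The matrix $(\I-\W')\Rm=\Rm(\I-\W)$ has norm at most $1/2$. Apply $\I-\W$ to the identity $\e_i=\Rm\trans\e_i+\Gam\trans\e_i$, and apply $\I-\W'$ to the identity $\e_i=\Rm\e_i+\Gam\e_i$. This gives
\[
a\le\tfrac12a'+\norm{\Gam\trans\e_i},\qquad a'\le\tfrac12a+\norm{\Gam\e_i}.
\]
Hence $a\le\frac43\norm{\Gam\trans\e_i}+\frac23\norm{\Gam\e_i}$.

Since $\frac12(\frac43)^2+\frac14(\frac23)^2=1$, the Cauchy--Schwarz inequality shows that in both cases
\[
\norm{(\Q-\W)\e_i}^2\le2\norm{\Gam\trans\e_i}^2+4\norm{\Gam\e_i}^2 .
\]
Lemma~\ref{lem:distance}, together with \eqref{eq:rows} and \eqref{eq:cols}, now gives \eqref{eq:scores}.

\emph{Scales outside $\cX$.} For $x>S$ we have $\Q_x=0$. For any $x$, the matrix $\Q_x\J_x\Q_x$ has rank at most $m$ and norm at most $\norm{\Q_x\D_x^{-1}\Q_x}\le3x$. Thus $\sum_{x<x_0}s_x\le3mx_0=\Delta/64$.

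\emph{Scales in $\cX$.} Let $r$ be the rank of $\Q_x\J_x\Q_x$. Then $r\le m\le k$, and $\E$ has at least $r$ singular values that are at least $x$. So $rx\le\kf{\E}{k}\le S$, which gives $r\le m_x$. Since $\phi_x\ge\frac12$ on $[x,2x)$, we can write $\Q_x=\mat{L}\Fi_x$ with $\norm{\mat{L}}\le2$. Using \eqref{eq:admissible},
\[
s_x\le\kf{\Q_x\K_x\Q_x}{m_x}\le4\kf{\Q_x\M_x\Q_x}{m_x}=4\kf{\mat{L}\Gm_x\mat{L}\trans}{m_x}\le16\kf{\Gm_x}{m_x}\le32\,v_x .
\]
Substituting these bounds into \eqref{eq:scores} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:refine}
Algorithm~\ref{alg:refine} returns an $(m,\Delta)$-refinement of dimension at most $m\,(11+\log_2(S/\Delta))$.
\end{lemma}

\begin{proof}
If \textsc{Probe}$(t)$ returns $\cY$, then Lemma~\ref{lem:sound} gives $g_t(\cY)\ge\Delta/(18\cdot4096)\ge\beta\Delta$. If it fails, then Lemma~\ref{lem:complete} gives
\begin{equation}\label{eq:fail}
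g_t(\cY')\le\Delta/4\qquad\text{for all }\cY'\subseteq\cA\text{ with }\dim\cY'\le m .
\end{equation}
Statement \eqref{eq:fail} also holds at $t=S$, where all gains vanish.

If \textsc{Probe}$(0)$ fails, then (R2) holds for all $t$ by Lemma~\ref{lem:mono}. Otherwise the bisection ends with $g_{t_-}(\cY)\ge\beta\Delta$ and with \eqref{eq:fail} at $t_+$. By Lemma~\ref{lem:mono}, (R1) holds for $t\le t_-$. For $t>t_-$ and any $\cY'\subseteq\cA$ of dimension at most $m$, the same lemma gives
\[
g_t(\cY')\le g_{t_-}(\cY')\le g_{t_+}(\cY')+m(t_+-t_-)\le\Delta/2,
\]
which is (R2).

The dimension of the output is at most $\sum_{x\in\cX}m_x$. At most $1+\log_2(192S/\Delta)$ scales satisfy $x\le S/m$, and each contributes $m$. The remaining scales contribute at most $\sum_{x>S/m}S/x\le2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
In every round, $\kf{\E_i}{k}\le S$ and $\Delta_i\le S$. Also $m_i\ge1$, because $k\rho^l>1$ for $0\le l<T_2$. So Lemma~\ref{lem:refine} applies, and the output is universal by Theorem~\ref{thm:rank}. Since $\log_2(S/\Delta_i)\le i$, its rank is at most
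\[
2k+\sum_{i<T_1}k(11+i)+\sum_{l\ge0}k\rho^l(l+1)^2(11+T_1+l)=O(kT_1^2)=O\bigl(k\log^2\tfrac1\epsilon\bigr).
\]
We have $\Delta_{T_1}\ge\rho\epsilon S/24$, so in every round
\begin{equation}\label{eq:range}
\frac S{x_0}=\frac{192\,m_iS}{\Delta_i}\le\frac{192\,k(T_2+1)^2S}{\Delta_{T_1}}=O\Bigl(\frac{k\log^2(2k)}{\epsilon}\Bigr).
\end{equation}
Hence the number of rounds, the number of probes per round, and the number of scales per probe are each $O(\log\frac k\epsilon)$.

Take $\phi_x$ to be the indicator of $[x,2x)$, take $\M_x=\K_x$, and let $\Z_x$ hold the top eigenvectors of $\Gm_x$. Each scale then costs a constant number of dense factorizations and products. The same is true of the start in Lemma~\ref{lem:start} and of each update of $\cU_i$.
\end{proof}

\subsection{Large-scale Setting}

We first meet the conditions \eqref{eq:admissible} with polynomials. The matrix $\Pt$ is padded with zeros so that it acts on $\R^{n+d}$.

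\begin{lemma}\label{lem:filters}
Let $\kappa\defeq S/x_0$. For every $x\in\cX$ there are $\Fi_x$ and $\M_x$ that satisfy \eqref{eq:admissible} and can be applied to a vector with $O(\kappa^{3/2}\log\kappa)$ products with $\Hm$ and $O(\kappa^{1/2})$ products with $\Pt$.
\end{lemma}

\begin{proof}
\emph{The filter.} Take $p$ from Fact~\ref{fact:poly}(a) with $a=x/(24S)$, and put
\[
\phi_x(h)\defeq p\Bigl(\frac{h-3x/4}{6S}\Bigr)\,p\Bigl(\frac{3x-h}{6S}\Bigr).
\]
For $|h|\le2S$, both arguments lie in $[-1,1]$. The first factor is at most $\nu$ for $h\le x/2$, and the second is at most $\nu$ for $h\ge4x$. On $[x,2x]$ the product is at least $(1-\nu)^2\ge\frac12$. The degree is $O(\kappa\log\kappa)$.

\emph{The weight.} Let $f(h)\defeq\frac65(h^2+x^2)^{-1/2}$. For real $h$ we have $1.2\le(|h|+x)f(h)\le1.7$. On the strip $|\mathrm{Im}\,h|\le x/2$, the real part of $h^2+x^2$ is at least $3x^2/4$, so $f$ is analytic there and bounded by $2/x$. By Fact~\ref{fact:poly}(b), rescaled to $[-2S,2S]$, some polynomial $\psi$ of degree $O(\kappa\log\kappa)$ is within $1/(15S)$ of $f$ on that interval. This error is at most $0.2/(|h|+x)$. Hence $\Si\defeq\psi(\Hm)$ satisfies $\D_x\preceq\Si\preceq2\D_x$.

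\emph{The solver.} In this paragraph all matrices are regarded as operators on $\cA$. Let $\Si_{\cA}$ be the compression of $\Si$ to $\cA$. The operator $\K_x$ is the inverse of the compression of $\D_x$, so $\frac12\K_x\preceq\Si_{\cA}^{-1}\preceq\K_x$. The eigenvalues of $\mat{N}\defeq\Pt^{1/2}\Si_{\cA}\Pt^{1/2}$ lie in $[1/(6S),2/x]$. Take $q$ from Fact~\ref{fact:poly}(c) for this interval, so that $q$ has degree $O(\kappa^{1/2})$. Put
\[
\M_x\defeq\Pt^{1/2}q(\mat{N})\Pt^{1/2}.
\]
Since $\frac12\mat{N}^{-1}\preceq q(\mat{N})\preceq\mat{N}^{-1}$ and $\Pt^{1/2}\mat{N}^{-1}\Pt^{1/2}=\Si_{\cA}^{-1}$, we get $\frac14\K_x\preceq\M_x\preceq\K_x$.

Extended by zero to $\R^{n+d}$, this operator equals $\Pt\,q(\Si\Pt)$. It can therefore be applied at the stated cost, without any square root.
\end{proof}

\begin{lemma}\label{lem:trace}
If $\Gm\succeq0$ and $\Z$ satisfies the conclusion of Fact~\ref{fact:power}, then $\tr(\Z\trans\Gm\Z)\ge\frac12\kf{\Gm}{m}$.
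\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gm$, with orthonormal eigenvectors $\mat{u}_i$, and let $\mu\defeq\lambda_{m+1}>0$. Put $w_i\defeq1-\norm{\Z\trans\mat{u}_i}^2$ for $i\le m$, and $w_i\defeq\norm{\Z\trans\mat{u}_i}^2$ for $i>m$. These numbers are nonnegative, and $\sum_{i\le m}w_i=\sum_{i>m}w_i$. Hence, for $p=1,2$,
\[
\sum_{i\le m}\lambda_i^p-\tr(\Z\trans\Gm^p\Z)=\sum_iw_i\,|\lambda_i^p-\mu^p| .
\]
By Fact~\ref{fact:power}, this quantity is at most $m\mu^2/2$ for $p=2$. Since $|\lambda_i-\mu|\le|\lambda_i^2-\mu^2|/\mu$, it is at most $m\mu/2\le\frac12\kf{\Gm}{m}$ for $p=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{The start.} Let $\Ph\defeq\I-(\I-\Pt)^q$ with $q=1+\lceil\log_2(k\gamma)\rceil$. Then $(1-2^{-q})\Pm\preceq\Ph\preceq\Pm$, so
\[
k\norm{(\Pm-\Ph)\B}\le\norm{\B}/\gamma\le\norm{\E_*}
\]
for every comparator. Apply Fact~\ref{fact:power} to $\Ph\B$ with $m=2k$, and let $\cU_0$ be the span of the output. Apply it again to $\E_0$ with $m=k$, and set $S\defeq\sqrt2\sum_i\norm{\E_0\trans\mat{z}_i}$. If both calls succeed, then $\kf{\E_0}{k}\le S\le\sqrt3\,\kf{\E_0}{k}$, and the start is valid by Lemma~\ref{lem:start}. This happens with probability at least $0.98$.

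\emph{The probes.} Use the operators of Lemma~\ref{lem:filters}. To find $\Z_x$, run subspace iteration on $\Gm_x$ independently $O(\log\frac k\epsilon)$ times and keep the output with the largest $v_x$. There are $O(\log^3\frac k\epsilon)$ such problems. By Lemma~\ref{lem:trace} and a union bound, all of them are solved as Algorithm~\ref{alg:probe} requires with probability at least $0.99$. Universality and the rank bound then follow from Theorem~\ref{thm:dense}.

\emph{Running time.} In total we apply the matrices $\Gm_x$ to $\Ot(k)$ vectors. By \eqref{eq:range}, $\kappa=\Ot(k/\epsilon)$. By Lemma~\ref{lem:filters}, this takes $\Ot(k\kappa^{1/2})$ solver calls and $\Ot(k\kappa^{3/2})$ products with $\Hm$. We store an orthonormal basis $\mat{U}$ of $\cU_i$, which has $\Ot(k)$ columns. A product with $\Hm$ then takes one product with each of $\B$ and $\B\trans$, and $\Ot(nk+d)$ further operations. The start needs $\Ot(k)$ solver calls and products, and all orthogonalizations together cost $\Ot((n+c+d)k^2)$.

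Every vector added to $\cU_i$ is a linear combination of outputs of $\Pt=\A(\mat{C}\A\trans)$. Within the same time we can therefore maintain a matrix $\mat{L}$ with $\mat{U}=\A\mat{L}$. The output is $\X=\mat{L}\,(\mat{U}\trans\B)$.
\end{proof}

\end{document}
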